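# The complexity of intermediate lift and project relaxations for the matching and related polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lift and project procedures lead from the linear relaxation of the matching, perfect matching or covering problem to its integer hull, and optimization is polynomial at both ends. We study what happens in between. On the complete graph of $n=2s+1$ nodes, the disjunctive procedure has to make $s^2$ edges integer. Let $F$ be any set of fewer than $s^2$ edges, with matching number $\nu(F)$. For all three problems, and every 3-CNF formula with at most $\nu(F)/250$ clauses, the relaxation given by $F$ has a face that projects onto the convex hull of the satisfying assignments. Conversely, for polynomially bounded integer weights, the optimal value can be found in randomized time $16^{\nu(F)}n^{O(1)}$. Thus, in any efficiently computable order of the edges, optimization is NP-hard from step $n^{1+\varepsilon}$ to step $s^2-1$. For matching and covering we also prove that exact optimization after $r$ rounds of $N$ or $N_+$ is NP-hard when $n^{\varepsilon}\le r\le n^{1-\varepsilon}$, and that on general graphs the rank of an odd set inequality is NP-hard to approximate within $n^{1-\varepsilon}$.

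*Keywords:* Matching; Covering; Lift and project; Mixed-integer programming; Computational complexity

## 1. Introduction

A lift and project procedure produces a decreasing sequence of convex sets that starts at a polytope $\mathscr K\subset[0,1]^E$ and ends at the convex hull of its 0–1 points. The disjunctive (or BCC) procedure of Balas, Ceria and Cornuéjols [3] imposes integrality on one variable at a time. The $N$ and $N_+$ procedures of Lovász and Schrijver [12] act on all the variables in each round.

Aguilera, Bianchi and Nasini [1] compared the lengths of these sequences for the matching, perfect matching and covering (of nodes by edges) problems on the complete graph of $n=2s+1$ nodes. They showed that the disjunctive procedure needs $s^2$ steps on all three. For the matching problem, $N_+$ needs $s$ rounds, by a theorem of Stephen and Tunçel [15].

On these problems both ends of the sequence are tractable: the first set is a small linear program, and the last is handled by Edmonds' algorithm [8]. It is natural to ask whether the sets in between are tractable too. As far as we know, this question has not been studied.

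We show that in general they are not. Table 1 summarizes the results. There $\varepsilon>0$ is fixed, and the number of steps $r$ and the chosen edges are computable in time polynomial in $n$.

**Table 1.** Values of $r$ for which exact linear optimization after $r$ steps is shown to be NP-hard

| | BCC | $N$ | $N_+$ |
|---|---|---|---|
| Matching | $n^{1+\varepsilon}\le r<s^2$ | $n^{\varepsilon}\le r\le n^{1-\varepsilon}$ | $n^{\varepsilon}\le r\le n^{1-\varepsilon}$ |
| Perfect matching | $n^{1+\varepsilon}\le r<s^2$ | open | open |
| Covering | $n^{1+\varepsilon}\le r<s^2$ | $n^{\varepsilon}\le r\le n^{1-\varepsilon}$ | $n^{\varepsilon}\le r\le n^{1-\varepsilon}$ |

The first column holds for every choice of the $r$ edges, and the bound $s^2$ is sharp. More precisely, below $s^2$ the difficulty is governed by the matching number of the set of integer edges. For polynomially bounded weights, and under the randomized exponential time hypothesis, the threshold for randomized polynomial time is a matching number of order $\log n$.

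The closest earlier result is due to Conforti, Di Summa, Eisenbrand and Wolsey [6], who proved that feasibility is NP-complete for mixed-integer network flows with half-integer requirements. Our basic construction rests on the same phenomenon, a half unit forced to travel among integer variables. What we add is that it occurs in every disjunctive relaxation below the index with enough disjoint integer edges, and that it can be made to survive rounds of $N_+$.

The disjunctive relaxations are also instances of 2-matching problems with a prescribed family of allowed odd circuits. These were studied by Cornuéjols, Hartvigsen and Pulleyblank [7] and by Pap [13], who solved the weighted problem for families given by a fixed bound on the length.

Section 2 fixes the notation, and Section 3 associates a graph with a formula. Section 4 treats the disjunctive procedure. In Section 5 we prove a lower bound for $N_+$ on a family of graphs, which we apply in Section 6 to the $N$ and $N_+$ relaxations and in Section 7 to the ranks of inequalities.

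## 2. The three problems and their disjunctive relaxations

Let $G=(V,E)$ be a simple graph with $n$ nodes. We write $\delta(v)$ for the set of edges at $v$, and $x(A)=\sum_{e\in A}x_e$. The initial relaxations $\mathscr K_\le(G)$, $\mathscr K_=(G)$ and $\mathscr K_\ge(G)$ of the matching, perfect matching and covering problems consist of the points $x\in[0,1]^E$ such that, for all $v\in V$,
$$x(\delta(v))\le1,\qquad x(\delta(v))=1,\qquad x(\delta(v))\ge1,$$
respectively. The symbol $\mathscr K$ stands for any of them. Unless stated otherwise, vectors on a subgraph are extended by zeros.

If $n=2s+1$, the *$V$-inequality* is $x(E)\le s$ for matching and $x(E)\ge s+1$ for covering.

Applying the disjunctive procedure to the edges of a set $F$, in any order, gives [3]
$$P_F(\mathscr K)=\operatorname{conv}\{x\in\mathscr K:\ x_e\in\{0,1\}\text{ for all }e\in F\}.$$
We denote by $\nu(F)$ the largest size of a matching contained in $F$. The following description of the vertices is well known.

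**Lemma 1.** *The vertices of $P_F(\mathscr K)$ are the vertices of $\mathscr K$ that are integer on $F$. In such a vertex the fractional edges have value $1/2$ and form node-disjoint odd circuits, which meet no edge of value 1.*

**Proof.** The first claim holds because $P_F(\mathscr K)$ is the convex hull of a union of faces of $\mathscr K$.

Given a vertex of $\mathscr K$, let $E'$ be its set of fractional edges, and $V'$ the set of their endpoints whose constraint is tight. The $V'\times E'$ incidence matrix has independent columns, so $|E'|\le|V'|$. Each node of $V'$ meets at least two edges of $E'$. Hence $E'$ is a union of disjoint circuits with node set $V'$. They are odd by independence, and the tight constraints give the remaining claims. □

Let $n=2s+1$, let $G_0$ be a spanning subgraph of $G$, and let $w$ be the characteristic vector of its edges. The *test inequality* of $G_0$ is
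$$\sum_{e\in E}w_ex_e\le s\quad\text{for }\mathscr K_\le\text{ and }\mathscr K_=,\qquad\qquad \sum_{e\in E}(2-w_e)x_e\ge s+1\quad\text{for }\mathscr K_\ge .$$
When $G_0=G$ it is the $V$-inequality.

**Lemma 2.** *The test inequality of $G_0$ is valid for $P_F(\mathscr K(G))$ if and only if no point of $\mathscr K_=(G_0)$ is integer on $F$.*

**Proof.** On $\mathscr K(G)$ the left-hand side is at most $n/2$ (at least $n/2$ for covering), with equality exactly on $\mathscr K_=(G_0)$. By Lemma 1, its values at the vertices of $P_F(\mathscr K(G))$ are multiples of $1/2$. □

## 3. The graph of a formula

Throughout, $\varphi$ is a formula in conjunctive normal form with $m\ge1$ clauses of three literals each, repetitions allowed.

The *necklace* $D_m$ has nodes $u,v,a_0,\dots,a_m$, $b_1,\dots,b_m$, and $p_{ji},q_{ji}$ for $1\le j\le m$ and $1\le i\le 3$. Its edges are those of the paths
$$a_{j-1}\,p_{ji}\,q_{ji}\,b_j,\qquad b_j\,a_j,\qquad a_m\,u\,v\,a_0 .$$
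It has $8m+3$ nodes and $10m+3$ edges. Choosing one index $i$ for each $j$ gives an odd circuit, of length $4m+3$.

We obtain the graph $G_\varphi$ by attaching to $D_m$ one even circuit for each variable. This circuit consists of consecutive *blocks* $z_1,\dots,z_6$ of six nodes, one block for each occurrence of the variable. The edge leaving $z_k$ is said to be in *position* $k$, and the edge $z_1z_2$ of each block is *marked*. If the block represents the $i$th literal of clause $j$, we make the identifications
$$q_{ji}=z_4,\qquad p_{ji}=\begin{cases}z_3&\text{if the literal is positive,}\\ z_5&\text{if it is negative.}\end{cases}$$
The *literal edge* $p_{ji}q_{ji}$ is then shared by the necklace and the circuit. It is in position 3 or 4 according to the sign of the literal.

The graph $G_\varphi$ has $20m+3$ nodes. Its $3m$ marked edges form a matching that does not meet the necklace.

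**Lemma 3.**

1. *If $x\in\mathscr K_=(G_\varphi)$ is integer on the marked edges, then the marked edges of each variable have a common value, and these values satisfy $\varphi$.*
2. *Every satisfying assignment arises in this way from a point that equals $1/2$ on an odd circuit of the necklace and is integer elsewhere.*

**Proof.** (1) Color white the nodes $u$, $v$, the $b_j$, and the nodes $z_1,z_3,z_5$ of all blocks. Color the others black. Every edge except $uv$ joins the two colors, and there is one more white node than black nodes. Subtracting the black equations from the white ones gives $x_{uv}=1/2$.

Deleting the literal edges from the circuit of a variable leaves paths. Each of them contains a marked edge, and its inner nodes have degree two in $G_\varphi$. Hence $x$ is integer on all these paths.

Let $pq=p_{ji}q_{ji}$, and let $p'$ and $q'$ be the other neighbors of $p$ and $q$ on the circuit of the variable. The equations at $p$ and $q$ give
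$$x_{a_{j-1}p}-x_{qb_j}=x_{qq'}-x_{pp'}\in\mathbb Z. \tag{1}$$
Set $\alpha_j=\sum_i x_{a_{j-1}p_{ji}}$ and $\beta_j=\sum_i x_{q_{ji}b_j}$. Both lie in $[0,1]$, and by (1) they differ by an integer. Moreover $\alpha_1=x_{uv}=1/2$, and $\alpha_{j+1}=\beta_j$ by the equations at $b_j$ and $a_j$. By induction, $\alpha_j=\beta_j=1/2$ for all $j$.

The left-hand side of (1) therefore lies in $[-1/2,1/2]$, and so $x_{pp'}=x_{qq'}$. It follows that for each variable there is $y\in\{0,1\}$ such that, apart from the literal edges, its circuit has value $y$ in odd positions and $1-y$ in even positions. In particular, $x_{pp'}=1$ whenever the literal is false, and then $x_{a_{j-1}p}=0$. Since $\alpha_j>0$, clause $j$ has a true literal.

(2) On the circuit of a variable with value $y$, put $y$ in odd positions and $1-y$ in even positions, and put 0 on all remaining edges of $G_\varphi$. The edges of true literals now have value 1. Choose a true literal in each clause, and reset to $1/2$ all the edges of the corresponding circuit of length $4m+3$. □

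## 4. The disjunctive relaxations on the three problems

In this section $G=K_n$ with $n=2s+1$, and $H=K_n-F$ is the graph of the edges that may still be fractional.

### 4.1. Necklaces in dense graphs

**Lemma 4.** *If $H$ has $n\ge500m$ nodes and more than $n^2/4$ edges, then it contains a copy of $D_m$, which can be found in polynomial time.*

**Proof.** As long as possible, delete a node whose degree is less than $2/5$ of the current number of nodes. When $k$ nodes remain, the number of edges exceeds
$$\frac{n^2}{4}-\frac25\sum_{j=k+1}^n j\ \ge\ \frac{n^2}{20}-\frac n5+\frac{k^2}{5}.$$
It is also at most $k^2/2$, so $k^2>n^2/6-2n/3\ge n^2/9$. Thus the process stops at a graph $H'$ with $k>n/3$ nodes and minimum degree at least $2k/5$.

Since $2j/5\le(j^2-(j-1)^2)/4$ for $j\ge3$, the graph $H'$ has more than $k^2/4$ edges. By Mantel's theorem it contains a triangle.

Call two nodes of $H'$ *close* if they have at least $k/15$ common neighbors in $H'$. Note that $k/15>n/45\ge8m+3$. The sizes of any three neighborhoods add up to at least $6k/5$. Hence, by inclusion–exclusion,
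$$\text{among any three nodes of }H',\text{ two are close.} \tag{2}$$
Applying (2) to a triangle, we find adjacent close nodes $u,v$. Let $A$ be the set of their common neighbors.

Grow a sequence of distinct nodes of $A$, each close to the previous one, until it cannot be extended. Then do the same with the remaining nodes of $A$. If a node were still left over, it would contradict (2) together with the last nodes of the two sequences. So the sequences cover $A$, and one of them has at least $m+1$ nodes. We take its first nodes as $a_0,\dots,a_m$. The path $a_muva_0$ is present in $H'$.

Now let $j=1,\dots,m$ in turn. At most $8m-4$ nodes have been used, so there are seven unused common neighbors of $a_{j-1}$ and $a_j$. One of them, $b_j$, is close to three of the others, $p_{j1},p_{j2},p_{j3}$. Indeed, otherwise the closeness graph on these seven nodes would have maximum degree at most two. It would then be 3-colorable and contain a stable set of size three, contrary to (2).

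Finally, for $i=1,2,3$, choose an unused common neighbor $q_{ji}$ of $p_{ji}$ and $b_j$. This is possible because fewer than $8m+3$ nodes have been used. □

We can now prove our main result on the disjunctive procedure.

**Theorem 5.** *Let $G=K_n$ with $n=2s+1$, let $|F|<s^2$, and let $\varphi$ have $m\le\nu(F)/250$ clauses. In polynomial time one can find a spanning subgraph $G_0$, and an edge of $F$ for each variable of $\varphi$, with the following property. For each of the three problems, $P_F(\mathscr K)\cap\mathscr K_=(G_0)$ is a face of $P_F(\mathscr K)$ whose projection onto those edges is the convex hull of the satisfying assignments of $\varphi$.*

*In particular, the test inequality of $G_0$ is valid for $P_F(\mathscr K)$ if and only if $\varphi$ is unsatisfiable.*

**Proof.** The graph $H$ has at least $s(2s+1)-s^2+1>n^2/4$ edges, and $n\ge2\nu(F)\ge500m$. By Lemma 4 it contains $D_m$.

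At most $8m+3$ edges of a maximum matching of $F$ meet this copy of $D_m$. We take $3m$ of the others as the marked edges, and place the last $6m$ nodes of $G_\varphi$ arbitrarily. As $G$ is complete, this gives a copy of $G_\varphi$ whose marked edges are in $F$ and whose necklace has no edge in $F$. An even number of nodes is left. Let $G_0$ consist of this copy and a perfect matching of those nodes.

The set $\mathscr K_=(G_0)$ is a face of $\mathscr K$, so its intersection with $P_F(\mathscr K)$ is a face of $P_F(\mathscr K)$. We project onto one marked edge per variable. The vertices of the face are integer on $F$, so they project to satisfying assignments by Lemma 3(1).

Conversely, take a point given by Lemma 3(2) and extend it by 1 on the added matching. It is fractional only on the necklace, and so it belongs to the face. The last claim follows from Lemma 2. □

### 4.2. Optimization when $\nu(F)$ is small

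The next result shows that the number of clauses in Theorem 5 has the right order. Its proof combines determinants with variables of square zero, in the manner of Koutis [11] and Björklund [5].

**Theorem 6.** *Let $F$ be any set of edges of $K_n$, and let the weights be integers of absolute value at most $W\ge 1$. For each of the three problems, the optimal value over $P_F(\mathscr K)$ can be computed, with probability at least $2/3$, in time $16^{\nu(F)}(nW)^{O(1)}$.*

**Proof.** We first reduce to the matching problem.

For perfect matching, add $2nW+1$ to every weight. A vertex of $P_F(\mathscr K_\le)$ outside $\mathscr K_=$ has $x(E)\le(n-1)/2$. Hence the new optimum over $P_F(\mathscr K_\le)$ tells whether $P_F(\mathscr K_=)$ is empty, and gives the optimum over it if it is not.

For covering, edges of negative cost can be set to 1, so we may assume that the costs $c$ are nonnegative. Let $\mu_h$ be the least cost of an edge at the node $h$. We use the usual transformation:
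$$\min_{y\in P_F(\mathscr K_\ge)}c\cdot y=\min_{x\in P_F(\mathscr K_\le)}\Big(c\cdot x+\sum_{h\in V}\mu_h\big(1-x(\delta(h))\big)\Big).$$
To obtain "$\le$", add to a vertex $x$ a cheapest edge at each exposed node. To obtain "$\ge$", keep the odd circuits of a vertex $y$ and a maximal matching among its edges of value 1. The exposed nodes are then covered in $y$ by distinct discarded edges.

So consider maximizing $w\cdot x$ over $P_F(\mathscr K_\le)$. Negative weights can be replaced by zero, and we rename the bound so that $0\le w_e\le W$.

Call $(M,\pi)$ a *configuration* if $M\subset F$ is a matching and $\pi$ is a permutation of the nodes missed by $M$ that moves nodes only along edges of $H$. Put 1 on $M$, and add $1/2$ on the edge $h\pi(h)$ for each moved node $h$. This gives a point of $P_F(\mathscr K_\le)$. By Lemma 1, every vertex arises in this way.

Let $S$ be the node set of a maximal matching of $F$. Then $|S|\le2\nu(F)$, and every edge of $F$ meets $S$. Take indeterminates $\tau$, $\xi_i$ for $i\in S$, $\gamma_e$ for $e\in F$, and $\gamma_{(h,k)}$ for each ordered pair of nodes adjacent in $H$. For $S_0\subset S$, define a matrix $B$ indexed by $V\setminus S_0$ as follows:

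- $B_{hk}=\gamma_{(h,k)}\tau^{w_{hk}}$ if $hk$ is an edge of $H$, and $B_{hk}=0$ if $hk\in F$;
- $B_{hh}=1$ for $h\in S\setminus S_0$;
- $B_{hh}=1+\sum_{i\in S_0,\ ih\in F}\xi_i\gamma_{ih}\tau^{2w_{ih}}$ for $h\notin S$.

Consider the coefficient of $\prod_{i\in S_0}\xi_i$ in
$$\det B\cdot\prod_{ij\in F,\ i,j\in S_0}\big(1+\xi_i\xi_j\gamma_{ij}\tau^{2w_{ij}}\big).$$
It has one term for each configuration in which $M$ covers exactly the nodes $S_0$ of $S$. This term is $\pm\tau^{2w\cdot x}$ times a monomial of degree at most $n$ in the $\gamma$'s, where $x$ is the associated point. The monomial determines the configuration, so nothing cancels. The largest degree in $\tau$, over all $S_0$, is therefore twice the optimum.

Replace the $\gamma$'s by random elements of a prime field of order between $3n$ and $6n$. The largest degree cannot increase, and by the Schwartz–Zippel lemma [14] it is preserved with probability at least $2/3$.

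We compute modulo $\tau^{nW+1}$ and all the $\xi_i^2$. A ring operation costs $3^{|S_0|}(nW)^{O(1)}$, and the determinant needs polynomially many such operations, without divisions [4]. Finally, $\sum_{S_0}3^{|S_0|}=4^{|S|}\le16^{\nu(F)}$. □

By the *randomized exponential time hypothesis* we mean that no randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$ (see [10]).

**Corollary 7.** *For $n=2s+1$, let $F_n$ be a set of fewer than $s^2$ edges of $K_n$, computable in time polynomial in $n$. Consider finding the optimal value over $P_{F_n}(\mathscr K)$, for any of the three problems.*

1. *If $\nu(F_n)=O(\log n)$, this can be done in randomized polynomial time for polynomially bounded integer weights.*
2. *If $\nu(F_n)/\log n\to\infty$, it cannot be done in randomized polynomial time, even for weights in $\{0,1,2\}$, under the randomized exponential time hypothesis.*
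3. *If, for some $\varepsilon>0$ and all large $n$, either $\nu(F_n)\ge n^\varepsilon$ or $|F_n|\ge n^{1+\varepsilon}$, it is NP-hard for weights in $\{0,1,2\}$.*

**Proof.** Part (1) follows from Theorem 6. For the others, given $\varphi$, find the least odd $n$ with $\nu(F_n)\ge250m$ and apply Theorem 5. In case (2) we have $n=2^{o(m)}$. In case (3) we have $n=m^{O(1)}$, because $|F|\le2n\,\nu(F)$ for every $F$. □

The hypothesis $|F|<s^2$ cannot be weakened. If $H=K_{s,s+1}$, then $|F|=s^2$ and $\nu(F)=s$, but $P_F(\mathscr K)$ is the integer hull by Lemma 1. Removing any one edge from this $F$ gives an NP-hard relaxation that is a single disjunction away from the integer hull.

## 5. The $N$ and $N_+$ operators on thick circuits

For $x\in\mathbb R^E$ write $\hat x=(1,x)$, and let $\mathbf e_0$ and $\mathbf e_e$ ($e\in E$) be the unit vectors. For a convex set $Q\subset[0,1]^E$, let $\operatorname{cone}(Q)=\{\lambda\hat x:\lambda\ge0,\ x\in Q\}$. A point $x$ is in $N(Q)$ if there is a symmetric matrix $Y$ such that
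$$Y\mathbf e_0=\operatorname{diag}(Y)=\hat x,\qquad Y\mathbf e_e,\ Y(\mathbf e_0-\mathbf e_e)\in\operatorname{cone}(Q)\quad\text{for all }e\in E.$$
It is in $N_+(Q)$ if $Y$ can also be taken positive semidefinite.

These operators are monotone, preserve the 0–1 points of $Q$, and satisfy $N_+(Q)\subset N(Q)\subset P_{\{e\}}(Q)$ for every $e$ [12]. Consequently their iterates satisfy
$$N_+^r(\mathscr K)\subset N^r(\mathscr K)\subset P_F(\mathscr K)\qquad\text{whenever }|F|\le r. \tag{3}$$

We need a simple form of the "glue" lemma of [1]; see also [9].

**Lemma 8.** *Let $G'$ be a subgraph of $G$, and let $M$ be a perfect matching of $G-V(G')$. A point of $N_+^r(\mathscr K(G'))$, extended by 1 on $M$ and by 0 elsewhere, belongs to $N_+^r(\mathscr K(G))$.*

**Proof.** Use induction on $r$. Extend the matrix $Y$ by a copy of row and column 0 for each edge of $M$, and by a zero row and column for every other new edge. □

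From now on, $\mathscr K$ is $\mathscr K_\le$ or $\mathscr K_\ge$.

A *thick circuit* $\Theta$ is obtained from a circuit $Z$ of length $2k+1\ge3$ by replacing every edge with one or more internally disjoint paths of length three, called *strands*. Its *thickness* is the least number of strands replacing an edge. If there are $d$ strands in all, $\Theta$ has $2(k+d)+1$ nodes, and the slack of its $V$-inequality is
$$\sigma(x)=k+d-x(E)\quad\text{for matching},\qquad \sigma(x)=x(E)-(k+d+1)\quad\text{for covering}.$$
We also regard $\sigma$ as the vector with $\sigma^{\mathrm T}\hat x=\sigma(x)$. Let $\mathscr T$ be the set of 0–1 points of $\mathscr K(\Theta)$ with $\sigma(x)=0$.

**Lemma 9.** *The vectors $\hat x$, for $x\in\mathscr T$, span the hyperplane orthogonal to $\sigma$.*

**Proof.** It suffices to show that if $c\cdot x$ is constant on $\mathscr T$, then all the $c_e$ are equal.

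A matching of $Z$ lifts to $\Theta$ as follows. For each of its edges we *use* one strand, by taking its two outer edges. On all other strands we take the middle edge. Thus, for every node $h$ of $Z$, there is a matching of $\Theta$ missing only $h$. If $hpqh'$ is a strand, this matching contains $pq$, and exchanging $pq$ for $hp$ gives a matching missing only $q$. So each node of $\Theta$ is the only node missed by some matching.

For covering, such a matching together with any edge at the missed node is in $\mathscr T$. Hence adjacent edges have the same coefficient, and $\Theta$ is connected.

For matching, the exchange above gives $c_{hp}=c_{pq}$, so $c$ is constant on each strand. Let $R_1$ and $R_2$ be strands of two consecutive edges $hh_1$ and $hh_2$ of $Z$. The path $Z-\{h,h_1,h_2\}$ has a perfect matching. Completing it with $hh_1$ or with $hh_2$, we get two points of $\mathscr T$ that differ only in using $R_1$ or $R_2$. So $c$ has the same value on $R_1$ and $R_2$, and hence on all strands. □

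The proof of the next lemma perturbs the moment matrix of the 0–1 points of a facet. Au and Tunçel [2] use this device for stable set polytopes.

**Lemma 10.** *If $\Theta$ has thickness at least $r+1$, then $N_+^r(\mathscr K(\Theta))$ contains a point with $\sigma(x)<0$.*

**Proof.** We use induction on $r$. For $r=0$, put $1/2$ on one strand of each edge of $Z$, and 1 on the middle edges of the other strands.

Let $r\ge1$ and $Q=N_+^{r-1}(\mathscr K(\Theta))$. Let $g$ be the characteristic vector of the set of all middle edges. For matching we have $\sigma(g)=k$, and we set $\theta=-1$. For covering we have $\sigma(g)=-(k+1)$, and we set $\theta=1$. In both cases $\theta\sigma(g)<0$.

For a strand $R$, let $\Phi_R$ be the affine space of the points that agree with $g$ on the three edges of $R$. Deleting the inner nodes of $R$ leaves a thick circuit $\Theta_R$ of thickness at least $r$. We identify $\Phi_R$ with the edge space of $\Theta_R$. Then $\sigma$ and $\mathscr T\cap\Phi_R$ become the slack and the set of tight 0–1 points for $\Theta_R$.

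By induction and Lemma 8, there is $z\in Q\cap\Phi_R$ with $\sigma(z)<0$. The number $\lambda=\theta\sigma(g)/\sigma(z)$ is positive, and $\theta\hat g-\lambda\hat z$ is orthogonal to $\sigma$. By Lemma 9 applied to $\Theta_R$,
$$\theta\hat g=\lambda\hat z+\sum_{x\in\mathscr T\cap\Phi_R}\mu_x\hat x \tag{4}$$
for some real numbers $\mu_x$. Hence, for all sufficiently small $\rho>0$ and every strand $R$,
$$\sum_{x\in\mathscr T\cap\Phi_R}\hat x+\rho\,\theta\hat g\ \in\ \operatorname{cone}(Q). \tag{5}$$

For covering let $\eta=0$. For matching let $\eta$ be the average of $k^2/(k+d)^2$ and $k/(k+d)$. Define
$$Y=\sum_{x\in\mathscr T}\hat x\hat x^{\mathrm T}+\rho\big(\theta\,\hat g\hat g^{\mathrm T}+\eta\,\mathbf e_0\mathbf e_0^{\mathrm T}\big).$$
Note that $\mathbf e_0$ represents the empty matching. All the vectors involved are 0–1, so $Y$ is symmetric and $\operatorname{diag}(Y)=Y\mathbf e_0$.

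Let $f$ be $\mathbf e_e$ or $\mathbf e_0-\mathbf e_e$, and let $R$ be the strand containing $e$. If $f^{\mathrm T}\hat g=0$, then $Yf$ is a nonnegative combination of vectors $\hat x$ with $x$ a 0–1 point of $\mathscr K(\Theta)$. If $f^{\mathrm T}\hat g=1$, then $f^{\mathrm T}\hat x=1$ for all $x\in\Phi_R$, so $Yf$ is the vector in (5) plus such a combination. In both cases $Yf\in\operatorname{cone}(Q)$.

For covering, $Y$ is clearly positive semidefinite. For matching, the sum over $\mathscr T$ is positive semidefinite, and by Lemma 9 its kernel is spanned by $\sigma$. On this kernel the perturbation is positive, because
$$\sigma^{\mathrm T}Y\sigma=\rho\big(-k^2+\eta(k+d)^2\big)>0 .$$
Taking a Schur complement, we see that $Y$ is positive definite for small $\rho$.

Finally, $\sigma^{\mathrm T}Y\mathbf e_0$ equals $\rho(-k+\eta(k+d))$ for matching and $-\rho(k+1)$ for covering. Both numbers are negative, so $Y/Y_{00}$ gives the required point of $N_+(Q)$. □

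## 6. The complexity of the $N$ and $N_+$ relaxations

Let $G_\varphi^t$ be obtained from $G_\varphi$ by replacing every edge of the necklace with $t\ge1$ strands. Its number of nodes is odd, and equals
$$20m+3+2t(10m+3)\le49mt .$$
It still has $3m$ marked edges.

**Lemma 11.** *If $\varphi$ is unsatisfiable, no point of $\mathscr K_=(G_\varphi^t)$ is integer on the marked edges. If $\varphi$ is satisfiable, $G_\varphi^t$ contains a thick circuit $\Theta$ of thickness $t$ such that $G_\varphi^t-V(\Theta)$ has a perfect matching.*

**Proof.** At a point of $\mathscr K_=(G_\varphi^t)$, the two outer edges of a strand have the same value. Give each edge of the necklace the sum of these values over its strands. This yields a point of $\mathscr K_=(G_\varphi)$ with the same values on the marked edges, so Lemma 3(1) gives the first claim.

For the second, take the point of Lemma 3(2), and let $\Theta$ consist of all the strands of its fractional circuit. The edges of value 1 cover the other nodes of $G_\varphi$. We lift them by using one strand of each replaced edge of value 1, and taking the middle edge of every other strand outside $\Theta$. □

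**Theorem 12.** *Fix $0<\varepsilon<1/2$, and let $r=r(n)$ be an integer computable in time polynomial in $n$, with $n^\varepsilon\le r\le n^{1-\varepsilon}$ for large $n$. Let $T$ be $N$ or $N_+$, and let $\mathscr K$ be the matching or the covering relaxation of $K_n$, with $n$ odd. It is coNP-hard to decide whether a given test inequality is valid for $T^r(\mathscr K)$. In particular, exact linear optimization over $T^r(\mathscr K)$ is NP-hard, for weights in $\{0,1,2\}$.*

**Proof.** Given $\varphi$, choose a sufficiently large odd $n\ge(98m)^{1/\varepsilon}$, polynomial in $m$, and let $t=r+1$. Then $3m\le r$ and $49mt\le n$. Place $G_\varphi^t$ in $K_n$, and add a perfect matching of the remaining nodes to obtain a spanning subgraph $G_0$.

Suppose that $\varphi$ is unsatisfiable, and let $F$ be the set of marked edges. By Lemmas 11 and 2, the test inequality of $G_0$ is valid for $P_F(\mathscr K)$. By (3), it is valid for $T^r(\mathscr K)$.

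Suppose that $\varphi$ is satisfiable, and take $\Theta$ from Lemma 11. Lemma 10 gives a point of $N_+^r(\mathscr K(\Theta))$ violating the $V$-inequality of $\Theta$. Extend it by a perfect matching of $G_0-V(\Theta)$. By Lemma 8 the resulting point is in $N_+^r(\mathscr K)\subset T^r(\mathscr K)$. It is supported on $G_0$ and violates the $V$-inequality of $K_n$, so it violates the test inequality. □

## 7. The rank of the $V$-inequality

The $N$-rank or $N_+$-rank of an inequality is the least number of rounds after which it is valid. Its disjunctive rank is the least $|F|$ for which it is valid on $P_F(\mathscr K)$. By (3),
$$N_+\text{-rank}\ \le\ N\text{-rank}\ \le\ \text{disjunctive rank}.$$
On complete graphs, the ranks of the odd set inequalities were studied in [1, 15]. On general graphs they cannot even be estimated efficiently, unless P = NP.

**Theorem 13.** *Fix $0<\varepsilon<1/2$. For the matching problem, and also for the covering problem, it is NP-hard to distinguish between the following cases for a graph with an odd number $n$ of nodes:*

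1. *the disjunctive rank of the $V$-inequality is at most $n^\varepsilon$;*
2. *its $N_+$-rank is at least $n^{1-\varepsilon}$.*

*Consequently, each of the three ranks is NP-hard to approximate within $n^{1-\delta}$, for every fixed $\delta>0$.*

**Proof.** Take $G=G_\varphi^t$ with $t=(49m)^{\lceil1/\varepsilon\rceil}$. Since $t\le n\le49mt$, we have $49m\le n^\varepsilon$ and $t\ge n^{1-\varepsilon}$.

If $\varphi$ is unsatisfiable, the disjunctive rank is at most $3m$, by Lemmas 11 and 2. If $\varphi$ is satisfiable, Lemmas 11, 10 and 8 give a point of $N_+^{t-1}(\mathscr K(G))$ that violates the $V$-inequality. The $N_+$-rank is then at least $t$. The last claim follows by taking $\varepsilon<\delta/2$. □

For $N_+$ on the matching problem this is essentially best possible, since the rank never exceeds $(n-1)/2$ [15].

We leave three questions open:

- Does Theorem 12 hold for the perfect matching problem? The points of Lemma 10 need not satisfy the degree equations, so our proof does not apply.
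- Does Theorem 12 extend to larger $r$, up to the index?
- Can the dependence on $W$ in Theorem 6 be made polynomial in $\log W$?
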